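\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myexa}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}

\title{\bf Closed-Loop Solvability of Stochastic Linear-Quadratic Problems with Poisson Jumps: Sharp Noise Thresholds for Generic Time-Invariant Systems}
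\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the finite-horizon stochastic linear-quadratic problem with Poisson jumps, deterministic coefficients, bounded deterministic indefinite weights and random nonhomogeneous terms. Li and Shi characterized its closed-loop solvability by a Riccati integral-differential equation and a backward equation with jumps. We derive their conditions from much weaker properties, under assumptions on the state equation alone. Let $n$ and $m$ be the state and control dimensions. Let $d$ be the number of Brownian motions plus the dimension of $L^2(\pi)$, where $\pi$ is the jump intensity measure. The following hold for an open dense set of time-invariant state equations and for all weights. If $d\geqslant m$, closed-loop solvability is equivalent to the existence of open-loop optimal controls at $n+1$ affinely independent initial states. If $d\geqslant m+1$, optimal controls at two initial states imply closed-loop solvability from every later initial time. If $d\geqslant m+n-1$, convexity of the cost is equivalent to solvability of the Riccati equation after the initial time, with a gain that need not be square integrable. Each bound is sharp (the second for $n\geqslant2$): below it, the assertion fails on a nonempty open set of systems. We give explicit sufficient conditions for the three assertions. Those for the first and the third allow time-varying coefficients.

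\vspace{2mm}

\noindent{\bf Keywords:}\quad stochastic linear-quadratic optimal control, Poisson random measure, Riccati integral-differential equation, open-loop solvability, closed-loop solvability, genericity

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 49N10, 93E20, 60H10, 93B27

\section{Introduction}

Much of the appeal of {\it stochastic linear-quadratic} (SLQ) control comes from the possibility of computing an optimal feedback from a Riccati equation. The theory goes back to Wonham \cite{Wonham1968} and Bismut \cite{Bismut1976}. Chen et al. \cite{CLZ1998} found that the control weight may be indefinite when the control acts on the noise, and Ait Rami et al. \cite{AMZ2001} introduced the generalized Riccati equation with a pseudo-inverse. The books of Yong and Zhou \cite{YZ1999} and of Sun and Yong \cite{SY2020} give systematic accounts.

Sudden changes of the state are usually modelled by a Poisson random measure (Cont and Tankov \cite{CT2004}, \O ksendal and Sulem \cite{OS2005}). This leads to {\it SLQ problems with Poisson jumps} (SLQP problems). Wu and Wang \cite{WW2003} approached them through forward-backward equations, and Hu and \O ksendal \cite{HO2008} allowed partial information. Meng \cite{Meng2014} and Zhang et al. \cite{ZDM2020} treated random coefficients. Ding et al. \cite{DWXZ2026} recently solved the indefinite Riccati equation with jumps and random coefficients under uniform convexity of the cost.

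Sun and Yong \cite{SY2014} separated two notions of solvability. Open-loop solvability asks for an optimal control at a given initial state. Closed-loop solvability asks for one affine feedback, with a square integrable gain, that is optimal at all initial states. For Brownian noise, the second notion is characterized through regular solutions of the Riccati equation \cite{SY2014,SLY2016}. The starting point of the present paper is the theorem of Li and Shi \cite[Theorem 3.2]{LS2022}. It says that an SLQP problem with deterministic coefficients is closed-loop solvable if and only if a {\it Riccati integral-differential equation} (RIDE) has a regular solution and a {\it backward stochastic differential equation with Poisson jumps} (BSDEP) satisfies a range condition and an integrability condition.

The necessity part of that theorem assumes that an optimal feedback is already available. One would like to obtain the Riccati equation from the existence of optimal controls alone. This is possible under uniform convexity \cite{SLY2016}, and for stabilizable time-invariant Brownian systems on an infinite horizon (Sun and Yong \cite{SY2018}). On a finite horizon it is false in general: Sun et al. \cite{SLY2016} gave a counterexample, which corrected a statement in \cite{AMZ2001}. Later work has responded by enlarging the class of solutions. Wang et al. \cite{WSY2019} introduced gains that need not be square integrable up to the terminal time. Zhang et al. \cite{ZYM2026} showed, for one Brownian motion and random coefficients, that a bounded value matrix solves a Riccati equation with an additional compensating measure. We keep the RIDE and the class of strategies unchanged, and ask for which state equations no enlargement is needed, whatever the cost.

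The paper goes beyond these works in three respects. Throughout, the coefficients and weights are deterministic, $n$ and $m$ are the state and control dimensions, and $d$ is the number of noise channels defined in (\ref{d}).

(1) For every system, the conditions of Li and Shi follow from the existence of finitely many optimal trajectories whose differences have a nonsingular second moment at all times (Theorem \ref{moment}). This identifies the systems for which open-loop and closed-loop solvability agree for every cost (Proposition \ref{exact}).

(2) We give three explicit conditions on the state equation, called (N1)--(N3). Under (N1) or (N3), optimal controls at $n+1$ affinely independent initial states imply closed-loop solvability. Under (N2), two initial states imply closed-loop solvability from all later times (Theorem \ref{few}). Under (N3), convexity alone gives a solution of the RIDE after the initial time, although not necessarily a regular one (Theorem \ref{convex}). Neither definiteness nor uniform convexity is assumed. For a scalar control and a single Brownian motion or Poisson process with constant noise coefficients, (N1) is the Kalman rank condition for those coefficients. To our knowledge, even this case is new.

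(3) Among time-invariant systems, the three conditions hold on an open dense set when $d\geqslant m$, $d\geqslant m+1$ and $d\geqslant m+n-1$, respectively. Below these bounds (with $n\geqslant2$ for the second), the conclusions themselves fail on a nonempty open set (Theorem \ref{main}). The counterexample of \cite{SLY2016} has $m=2$ and $d=1$. By contrast, if the jump measure has a nonatomic part or infinitely many atoms, then $d=\infty$, and all three conclusions are generic in every dimension.

Several of our tools are borrowed. The use of a Lyapunov equation and needle variations follows \cite{SLY2016}, L\"u \cite{Lu2019} and \cite{LS2022}. The regularization of the control weight is taken from \cite{SLY2016}. Recovering a gain from second moments is familiar from semidefinite programming (Yao et al. \cite{YZZ2001}), and second-moment dynamics also underlie covariance steering (Liu and Tsiotras \cite{LT2022}). Controlled invariant subspaces come from geometric control theory \cite{Wonham1985}; for algebraic criteria in stochastic controllability see Buckdahn et al. \cite{BQT2006} and L\"u and Wang \cite{LW2026}. Reading a terminally constrained state equation as a backward equation is an idea of Peng \cite{Peng1994}, and we decouple it in the manner of Ma and Yong \cite{MY1999}. The new ingredients are a monotonicity property of the rank of the second moment (Proposition \ref{rank}) and a $W^{1,1}$ estimate for the regularized Riccati solutions.

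Section 2 sets up the problem and records the standard facts that we need. Section 3 contains the results and their proofs. Section 4 lists some questions left open.

\section{Problem formulation and preliminaries}

Fix $T>0$ and integers $n,m\geqslant1$. We write $\mathbb{S}^n$ for the symmetric $n\times n$ matrices with their usual order, $|\cdot|$ for the Euclidean or Frobenius norm, and $\ee_i$ for the standard basis vectors. The range and the Moore--Penrose inverse of a matrix $M$ are $\Ran M$ and $M^\dagger$. The letter $K$ denotes a positive constant that may change from line to line. Time arguments are often suppressed.

The complete probability space $(\Omega,\mathcal F,\mathbb P)$ carries two independent sources of noise:
\begin{itemize}
\item a standard Brownian motion $(W_1,\dots,W_{d_0})$, where $d_0\geqslant0$;
\item a Poisson random measure $N$ on $\mathbf E\times\R_+$ with compensator $\pi(de)ds$, where $\mathbf E\subseteq\R^l$ is a Borel set and $\pi$ is $\sigma$-finite, possibly zero. The compensated measure is $\tilde N$.
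\end{itemize}
Let $\mathbb F=\{\mathcal F_s\}$ be their augmented natural filtration. The {\it number of noise channels} is
\begin{equation}\label{d}
d:=d_0+\dim L^2(\pi),
\end{equation}
and we assume $1\leqslant d\leqslant\infty$. For $t\in[0,T)$, let $\mathcal X_t$ be the space of square integrable $\mathcal F_t$-measurable $\R^n$-valued random variables. Let $\cU[t,T]$ be the Hilbert space of predictable $\R^m$-valued processes with $\|u\|^2:=\E\int_t^T|u|^2ds<\infty$, and put $\cQ[t,T]:=L^2(t,T;\R^{m\times n})$.

For $x\in\mathcal X_t$ and $u\in\cU[t,T]$, the state equation is
\begin{equation}\label{state}\left\{
\begin{aligned}
dX(s)&=[AX+Bu+b]ds+\sum_{i=1}^{d_0}[C^iX+D^iu+\sigma^i]dW_i\\
&\quad+\int_{\mathbf E}[F(s,e)X(s-)+G(s,e)u(s)+f(s,e)]\tilde N(deds),\quad s\in[t,T],\\
X(t)&=x.
\end{aligned}\right.
\end{equation}
With $\ell(s,x,u):=\la Q(s)x,x\ra+2\la S(s)x,u\ra+\la R(s)u,u\ra$, the cost functional is
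\begin{equation}\label{cost}
J(t,x;u)=\E\bigg\{\int_t^T\big[\ell(s,X,u)+2\la q,X\ra+2\la\rho,u\ra\big]ds+\la HX(T),X(T)\ra+2\la g,X(T)\ra\bigg\}.
\end{equation}
The following two assumptions are in force throughout the paper.

\textbf{(H1)} $A,B,C^i,D^i$ are bounded Borel functions on $[0,T]$. The functions $F,G$ are Borel on $[0,T]\times\mathbf E$, and $\sup_s\int_{\mathbf E}(|F|^2+|G|^2)\pi(de)<\infty$. The terms $b,\sigma^i,f$ are predictable, and
$\E\int_0^T\big(|b|^2+\sum_i|\sigma^i|^2+\int_{\mathbf E}|f|^2\pi(de)\big)ds<\infty$.

\textbf{(H2)} $Q,S,R$ are bounded Borel functions on $[0,T]$ with values in $\mathbb S^n$, $\R^{m\times n}$, $\mathbb S^m$, and $H\in\mathbb S^n$. The processes $q,\rho$ are predictable and square integrable, and $g$ is $\mathcal F_T$-measurable and square integrable.

\textbf{Problem (SLQP).} Given $t\in[0,T)$ and $x\in\mathcal X_t$, minimize $J(t,x;\cdot)$ over $\cU[t,T]$.

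The infimum is denoted by $V(t,x)$. When $b,\sigma^i,f,q,\rho,g$ vanish, we speak of Problem (SLQP)$^0$ and write $J^0$ and $V^0$. By the {\it system} we mean the collection $(A,B,C^i,D^i,F,G)$.

It is convenient to treat both kinds of noise alike. Fix an orthonormal basis $(\chi_k)$ of $L^2(\pi)$. List the Brownian motions and the martingales $\int_0^\cdot\int_{\mathbf E}\chi_k(e)\tilde N(deds)$ in one sequence $(\beta_j)$ of length $d$. The predictable covariation of $\beta_i$ and $\beta_j$ is $\delta_{ij}s$. If $\beta_j=W_i$, put $(C_j,D_j,\sigma_j)=(C^i,D^i,\sigma^i)$. If $\beta_j$ comes from $\chi_k$, put $(C_j,D_j,\sigma_j)=\int_{\mathbf E}(F,G,f)\chi_k\,\pi(de)$. By the It\^o isometry, (\ref{state}) becomes
\begin{equation}\label{channels}
dX=[AX+Bu+b]ds+\sum_j[C_jX+D_ju+\sigma_j]d\beta_j,
\end{equation}
and $\sum_j(|C_j|^2+|D_j|^2)$ is bounded. Here and below, a state appearing in a stochastic integrand or in a feedback law is understood as its left limit. Parseval's identity converts sums over $j$ back into the original notation. For instance,
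\[
\sum_jD_j^\top PC_j=\sum_{i=1}^{d_0}(D^i)^\top PC^i+\int_{\mathbf E}G(e)^\top PF(e)\pi(de).
\]

\begin{mydef}
A minimizer of $J(t,x;\cdot)$ is called an (open-loop) optimal control at $(t,x)$. The problem is called convex on $[t,T]$ if $J^0(t,0;u)\geqslant0$ for all $u\in\cU[t,T]$.
\end{mydef}

For $(\Theta,v)\in\cQ[t,T]\times\cU[t,T]$, equation (\ref{channels}) with $u=\Theta X+v$ has a unique solution, and $\E\sup_s|X(s)|^2<\infty$. For fixed $x$ and $\Theta$, the map $v\mapsto\Theta X+v$ is therefore a bijection of $\cU[t,T]$.

\begin{mydef}
A pair $(\Theta,v)\in\cQ[t,T]\times\cU[t,T]$ is a closed-loop optimal strategy on $[t,T]$ if, for every $x\in\mathcal X_t$, its outcome $\Theta X+v$ is optimal at $(t,x)$. If such a pair exists, the problem is closed-loop solvable on $[t,T]$.
\end{mydef}

This is the notion used in \cite{LS2022}; see Theorem 2.1 there.

A {\it family} on $[t,T]$ is a pair $(\XX,\UU)$ of matrix-valued processes with finitely many columns, such that corresponding columns form a state-control pair of Problem (SLQP)$^0$. Its {\it moment matrix} is
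\[
M(s):=\E[\XX(s)\XX(s)^\top].
\]
It is continuous in $s$, and $M(s)z=0$ if and only if $z^\top\XX(s)=0$ a.s. Jumps may make $\XX(s)$ singular even under a linear feedback, as noted in \cite{LS2022,DWXZ2026}. The moment matrix does not have this defect.

\begin{mylem}\label{flow}
Let $\Theta\in\cQ[t,T]$.

(i) If a family satisfies $\UU=\Theta\XX$ and $M(t)>0$, then $M(s)>0$ for all $s\in[t,T]$.

(ii) Let $X^x$ be the state under a strategy $(\Theta,v)$ starting from $x$. Let $s\in[t,T]$ and let $\Lambda$ be a deterministic matrix. If $\Lambda X^x(s)$ is a.s. the same for $x=0,\ee_1,\dots,\ee_n$, then $\Lambda=0$.
\end{mylem}

\begin{proof}
Let $\dot\Psi=(A+B\Theta)\Psi$ and $\Psi(t)=I$. Then $\Psi(s)$ is invertible and $\E[\XX(s)|\mathcal F_t]=\Psi(s)\XX(t)$. Jensen's inequality gives $M(s)\geqslant\Psi(s)M(t)\Psi(s)^\top$, which proves (i). For (ii), apply (i) to the family with columns $X^{\ee_i}-X^0$, and note that $\Lambda M(s)=0$.
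\end{proof}

\begin{mypro}\label{basic}
Let $\bar u_0,\bar u_1$ be optimal at $(t,x_0),(t,x_1)$, with states $\bar X_0,\bar X_1$. Then:

(i) the problem is convex on $[t,T]$;

(ii) $\bar u_1-\bar u_0$ is optimal for Problem (SLQP)$^0$ at $(t,x_1-x_0)$;

(iii) for $r\in(t,T)$, the restriction of $\bar u_0$ to $[r,T]$ is optimal at $(r,\bar X_0(r))$.
\end{mypro}

\begin{proof}
The state is affine in $(x,u)$. Hence $J(t,x;u)=\mathfrak b((x,u),(x,u))+2\lambda(x,u)+c$, where $\mathfrak b$ is the bounded symmetric bilinear form of $J^0$ and $\lambda$ is linear. Thus $u$ is optimal at $(t,x)$ if and only if the problem is convex and $\mathfrak b((x,u),(0,w))+\lambda(0,w)=0$ for all $w\in\cU[t,T]$. This gives (i), and subtracting the two identities gives (ii). A better control on $[r,T]$ could be appended to $\bar u_0|_{[t,r]}$, which proves (iii).
\end{proof}

For $P\in\mathbb S^n$, put
\begin{gather*}
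\cA(P):=PA+A^\top P+\sum_jC_j^\top PC_j+Q,\\
\cL(P):=B^\top P+\sum_jD_j^\top PC_j+S,\qquad \cR(P):=R+\sum_jD_j^\top PD_j,
\end{gather*}
and
\begin{equation}\label{ham}
\begin{aligned}
h(s,P;x,u)&:=2\la Px,Ax+Bu\ra+\sum_j\la P(C_jx+D_ju),C_jx+D_ju\ra+\ell(s,x,u)\\
&\ =\la\cA(P)x,x\ra+2\la\cL(P)x,u\ra+\la\cR(P)u,u\ra.
\end{aligned}
\end{equation}
We drop the argument $P$ of $\cA,\cL,\cR$ when it is clear. If $P:[t,T]\to\mathbb S^n$ is absolutely continuous and $P(T)=H$, It\^o's formula gives
\begin{equation}\label{ito}
J^0(t,x;u)=\E\la P(t)x,x\ra+\E\int_t^T\big[\la\dot PX,X\ra+h(s,P;X,u)\big]ds.
\end{equation}
For $\Theta\in\cQ[t,T]$, consider the Lyapunov equation
\begin{equation}\label{lyap}
\dot P+\cA(P)+\Theta^\top\cL(P)+\cL(P)^\top\Theta+\Theta^\top\cR(P)\Theta=0,\qquad P(T)=H.
\end{equation}
It is linear with integrable coefficients, so it has a unique solution.

\begin{mypro}\label{needle}
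Let $P$ solve (\ref{lyap}). For every state-control pair of Problem (SLQP)$^0$, with $w:=u-\Theta X$,
\begin{equation}\label{lyapcost}
J^0(t,x;u)=\E\la P(t)x,x\ra+\E\int_t^T\big[\la\cR w,w\ra+2\la(\cL+\cR\Theta)X,w\ra\big]ds.
\end{equation}
If the problem is convex on $[t,T]$, then $\cR(P)\geqslant0$ a.e. on $[t,T]$.
\end{mypro}

\begin{proof}
Substituting $u=\Theta X+w$ in (\ref{ito}) gives (\ref{lyapcost}). Take $x=0$ and $w=a\mathbf 1_{[r,r+\tau]}$ with $a\in\R^m$. Then $\sup_s|\E X(s)|\leqslant K\tau$. The cross term in (\ref{lyapcost}) is therefore bounded by $K\tau\int_r^{r+\tau}|\cL+\cR\Theta|ds=o(\tau)$. Convexity now gives $\la\cR(r)a,a\ra\geqslant0$ at every Lebesgue point $r\in(t,T)$ of $\cR$.
\end{proof}

The RIDE is
\begin{equation}\label{ride}\left\{
\begin{aligned}
&\dot P+\cA(P)-\cL(P)^\top\cR(P)^\dagger\cL(P)=0,\qquad P(T)=H,\\
&\cR(P)\geqslant0,\qquad\Ran\cL(P)\subseteq\Ran\cR(P).
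\end{aligned}\right.
\end{equation}
By completing the square, the differential equation and the two constraints hold at a time $s$ if and only if
\begin{equation}\label{bellman}
\la\dot P(s)x,x\ra+\inf_{u\in\R^m}h(s,P(s);x,u)=0\qquad\text{for all }x\in\R^n.
\end{equation}

\begin{mydef}
A solution of the RIDE on $[t,T]$ is an absolutely continuous $\mathbb S^n$-valued function that satisfies (\ref{ride}) a.e. It is regular if $\Theta_P:=-\cR(P)^\dagger\cL(P)$ belongs to $\cQ[t,T]$. A solution on $(t,T]$ is a function that is a solution on $[r,T]$ for every $r\in(t,T)$.
\end{mydef}

By (\ref{ito}) and (\ref{bellman}), every solution on $[t,T]$ satisfies
\begin{equation}\label{lower}
\E\la P(r)x,x\ra\leqslant V^0(r,x),\qquad r\in[t,T),\ x\in\mathcal X_r.
\end{equation}
If $P$ is regular, the feedback $\Theta_P$ gives equality. In particular, there is at most one regular solution.

With a regular solution we associate the BSDEP
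\begin{equation}\label{bsde}\left\{
\begin{aligned}
d\eta&=-\Big[(A+B\Theta_P)^\top\eta+\sum_j(C_j+D_j\Theta_P)^\top(\zeta_j+P\sigma_j)+Pb+q+\Theta_P^\top\rho\Big]ds+\sum_j\zeta_jd\beta_j,\\
\eta(T)&=g.
\end{aligned}\right.
\end{equation}
Its coefficients are deterministic and square integrable, and the $L^1(t,T)$ norm of its free term lies in $L^2(\Omega)$. Every square integrable $\mathbb F$-martingale starting from zero is a stochastic integral with respect to $W$ and $\tilde N$ (see \cite{TL1994}). The usual contraction argument, applied on finitely many short intervals, thus gives a unique solution with $\E\sup_s|\eta|^2+\E\int_t^T\sum_j|\zeta_j|^2ds<\infty$. Put
\[
\gamma:=B^\top\eta+\sum_jD_j^\top(\zeta_j+P\sigma_j)+\rho.
\]
The condition imposed on the BSDEP in \cite{LS2022} is
\begin{equation}\label{range}
\gamma\in\Ran\cR(P)\quad\text{a.e., a.s.},\qquad\cR(P)^\dagger\gamma\in\cU[t,T].
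\end{equation}
The next result is the completion of squares from \cite{SY2014,LS2022}, in the form that we shall use.

\begin{mypro}\label{verify}
Let $P$ be a regular solution on $[t,T]$. If an optimal control exists at $(t,x)$ for one $x\in\mathcal X_t$, then (\ref{range}) holds. Conversely, if (\ref{range}) holds, the problem is closed-loop solvable on $[t,T]$. Its closed-loop optimal strategies are then exactly
\begin{equation}\label{strategy}
\bar\Theta=-\cR^\dagger\cL+(I-\cR^\dagger\cR)\theta,\qquad\bar v=-\cR^\dagger\gamma+(I-\cR^\dagger\cR)v,
\end{equation}
with $\theta\in\cQ[t,T]$ and $v\in\cU[t,T]$, and
\begin{equation}\label{value}
V(t,x)=\E\bigg\{\la P(t)x+2\eta(t),x\ra+\int_t^T\Big[2\la\eta,b\ra+\sum_j\la2\zeta_j+P\sigma_j,\sigma_j\ra-\la\cR^\dagger\gamma,\gamma\ra\Big]ds\bigg\}.
\end{equation}
\end{mypro}

\begin{proof}
Put $w=u-\Theta_PX$. By (\ref{ride}), $\la\dot PX,X\ra+h(s,P;X,u)=\la\cR w,w\ra$. Apply It\^o's formula to $\la PX,X\ra+2\la\eta,X\ra$ and add the running cost. The drift of (\ref{bsde}) cancels the terms that are linear in $X$, and we obtain
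\begin{align*}
J(t,x;u)&=\E\bigg\{\la P(t)x+2\eta(t),x\ra+\int_t^T\Big[2\la\eta,b\ra+\sum_j\la2\zeta_j+P\sigma_j,\sigma_j\ra\Big]ds\bigg\}\\
&\quad+\E\int_t^T\big[\la\cR w,w\ra+2\la\gamma,w\ra\big]ds.
\end{align*}
Here $w$ ranges over all of $\cU[t,T]$ and $\cR\geqslant0$. Hence $u$ is optimal if and only if $\cR w+\gamma=0$. Since $\cR^\dagger\cR$ is an orthogonal projection, this equation has a solution in $\cU[t,T]$ exactly when (\ref{range}) holds. In that case (\ref{value}) follows, and every pair (\ref{strategy}) is optimal.

If $(\bar\Theta,\bar v)$ is any closed-loop optimal strategy, then $\cR(\bar\Theta-\Theta_P)X^x+\cR\bar v+\gamma=0$ for every $x$. Lemma \ref{flow}(ii) gives $\cR(\bar\Theta-\Theta_P)=0$, and then $\cR\bar v+\gamma=0$. This is (\ref{strategy}) with $\theta=\bar\Theta$ and $v=\bar v$.
\end{proof}

\section{Main results}

We begin by weakening the hypothesis in the necessity part of the theorem of Li and Shi. In the following result, the equivalence of (i) and (ii) is their theorem, stated in \cite{LS2022} for $d_0=1$ and bounded $F,G$. The new statement (iii) makes no reference to feedback.

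\begin{mythm}\label{moment}
Let (H1)--(H2) hold and let $t\in[0,T)$. The following are equivalent.

(i) Problem (SLQP) is closed-loop solvable on $[t,T]$.

(ii) The RIDE has a regular solution on $[t,T]$, and (\ref{range}) holds.

(iii) For some $k\geqslant1$, there are $x_0,\dots,x_k\in\mathcal X_t$ with optimal pairs $(\bar X_i,\bar u_i)$ such that
\[
\sum_{i=1}^k\E\big[(\bar X_i(s)-\bar X_0(s))(\bar X_i(s)-\bar X_0(s))^\top\big]>0\qquad\text{for every }s\in[t,T].
\]
In this case the optimal strategies and the value are given by (\ref{strategy}) and (\ref{value}).
\end{mythm}

\begin{proof}
(i) $\Rightarrow$ (iii). Take the outcomes of an optimal strategy at $0,\ee_1,\dots,\ee_n$, and apply Lemma \ref{flow}(i).

(iii) $\Rightarrow$ (ii). Let $(\XX,\UU)$ be the family with columns $\bar X_i-\bar X_0$ and $u_i:=\bar u_i-\bar u_0$, and put $\xi_i=x_i-x_0$. By Proposition \ref{basic}, the problem is convex and $u_i$ minimizes $J^0(t,\xi_i;\cdot)$. Define
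\begin{equation}\label{regress}
\Theta(s):=\E[\UU(s)\XX(s)^\top]M(s)^{-1},\qquad\WW:=\UU-\Theta\XX.
\end{equation}
Since $M$ is continuous and positive definite on $[t,T]$, we have $|\Theta(s)|^2\leqslant K\E|\UU(s)|^2$. Thus $\Theta\in\cQ[t,T]$. By construction, $\E[\WW\XX^\top]=0$ a.e.

Let $P$ solve (\ref{lyap}) for this $\Theta$. Proposition \ref{needle} gives $\cR\geqslant0$. When (\ref{lyapcost}) is summed over the columns, the cross terms add up to zero. Therefore
\[
\sum_iJ^0(t,\xi_i;u_i)=\sum_i\E\la P(t)\xi_i,\xi_i\ra+\int_t^T\tr\big(\cR\,\E[\WW\WW^\top]\big)ds\geqslant\sum_i\E\la P(t)\xi_i,\xi_i\ra.
\]
On the other hand, $\E\la P(t)\xi_i,\xi_i\ra$ is the cost of the feedback $\Theta$ at $\xi_i$, so it is at least $J^0(t,\xi_i;u_i)$. Hence equality holds for each $i$. In other words, $w=0$ minimizes (\ref{lyapcost}) for $x=\xi_i$.

Let $\XX^\Theta$ be the homogeneous state under the feedback $\Theta$ with $\XX^\Theta(t)=\XX(t)$. The first variation of (\ref{lyapcost}) at $w=0$ gives $(\cL+\cR\Theta)\XX^\Theta=0$ a.e., a.s. By Lemma \ref{flow}(i), $\cL+\cR\Theta=0$ a.e. Together with $\cR\geqslant0$, this says that $\Theta x$ minimizes $h(s,P;x,\cdot)$. So (\ref{lyap}) implies (\ref{bellman}). The solution is regular because $\Theta_P=\cR^\dagger\cR\Theta$. Finally, (\ref{range}) follows from Proposition \ref{verify} and the optimality of $\bar u_0$.

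(ii) $\Rightarrow$ (i) and the last assertion are contained in Proposition \ref{verify}.
\end{proof}

The only obstruction to closed-loop solvability, once optimal controls exist, is thus a loss of rank in the second moment. Call the system {\it collapsible on $[t,T]$} if some family with $\XX(t)=I$ has a singular moment matrix at some time. Equivalently, there are $s\in(t,T]$ and $z\neq0$ such that the homogeneous system can be steered from every $x\in\R^n$ to $\la z,X(s)\ra=0$ a.s.

\begin{mypro}\label{exact}
If the system is not collapsible on $[t,T]$, then optimal controls at time $t$ for $n+1$ affinely independent points of $\R^n$ imply closed-loop solvability on $[t,T]$. If it is collapsible, there are weights satisfying (H2) for which Problem (SLQP)$^0$ has an optimal control at $(t,x)$ for every $x\in\R^n$, but is not closed-loop solvable on $[t,T]$.
\end{mypro}

\begin{proof}
The differences of the $n+1$ optimal pairs form a family whose initial value is deterministic and invertible. Right multiplication by $\XX(t)^{-1}$ does not change the kernel of $M(s)$. The first assertion therefore follows from Theorem \ref{moment}.

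Now let $\XX(t)=I$, and let $s_0>t$ be the first time at which $M$ is singular. Define $\Theta$ and $\WW$ on $[t,s_0)$ by (\ref{regress}). Then $\Theta$ is square integrable on compact subintervals of $[t,s_0)$, and
\[
\dot M=(A+B\Theta)M+M(A+B\Theta)^\top+\sum_j(C_j+D_j\Theta)M(C_j+D_j\Theta)^\top+\sum_jD_j\E[\WW\WW^\top]D_j^\top.
\]
Let $\XX^\Theta$ be the state under the feedback $\Theta$ starting from $I$. Its moment matrix $M^\Theta$ solves the same equation without the last sum. Write the equation for $M-M^\Theta$ by variation of constants with respect to $A+B\Theta$. All Picard iterates starting from zero are positive semidefinite, so $M\geqslant M^\Theta$ on $[t,s_0)$. Consequently,
\[
\E\int_t^{s_0}|\Theta\XX^\Theta|^2ds\leqslant\E\int_t^{s_0}|\Theta\XX|^2ds\leqslant\E\int_t^{s_0}|\UU|^2ds<\infty.
\]
Also $\Theta\notin L^2(t,s_0)$, since otherwise Lemma \ref{flow}(i) would give $M(s_0)\geqslant M^\Theta(s_0)>0$.

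Take $H=0$ and $\ell(s,x,u)=\mathbf 1_{[t,s_0)}(s)\,|u-\Theta(s)x|^2/(1+|\Theta(s)|^2)$. These weights are bounded and the cost is nonnegative. The admissible control $\mathbf 1_{[t,s_0)}\Theta\XX^\Theta x$ has cost zero, so it is optimal at $(t,x)$. A closed-loop optimal strategy would satisfy $(\bar\Theta-\Theta)X^x+\bar v=0$ a.e. on $(t,s_0)$ for all $x\in\R^n$. Lemma \ref{flow}(ii) would then give $\bar\Theta=\Theta$ a.e. on $(t,s_0)$, which is impossible.
\end{proof}

We next look for conditions on the coefficients that rule out collapse.

\begin{mydef}
A subspace $\cK\subseteq\R^n$ is noise-invariant at time $s$ if, for each $x\in\cK$, there is $u\in\R^m$ such that $C_j(s)x+D_j(s)u\in\cK$ for all $j$. It is fully invariant if $u$ can be chosen so that, in addition, $A(s)x+B(s)u\in\cK$.
\end{mydef}

The subspaces $\{0\}$ and $\R^n$ always have both properties. We consider three conditions. None of them depends on the cost or on the basis $(\chi_k)$.

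\textbf{(N1)} For all $r,s\in[0,T]$,
\begin{equation}\label{holder}
\sum_j\big(|C_j(s)-C_j(r)|^2+|D_j(s)-D_j(r)|^2\big)\leqslant K|s-r|.
\end{equation}
Moreover, whenever $\cK\neq\R^n$ is noise-invariant at $s$ and $D_j(s)u\in\cK$ for all $j$, one has $u=0$.

\textbf{(N2)} The system is time-invariant and satisfies (N1). It has finitely many noise-invariant subspaces, and its only fully invariant subspaces are $\{0\}$ and $\R^n$.

\textbf{(N3)} There is $\delta>0$ such that, for a.e. $s\in[0,T]$,
\[
\sum_j\la z,D_j(s)u\ra^2=\sum_{i=1}^{d_0}\la z,D^i(s)u\ra^2+\int_{\mathbf E}\la z,G(s,e)u\ra^2\pi(de)\geqslant\delta|z|^2|u|^2,\qquad z\in\R^n,\ u\in\R^m.
\]

\begin{myexa}\rm
(a) Let $m=d=1$, and let $C_1,D_1$ be constant. A subspace containing the vector $D_1$ is noise-invariant exactly when it is $C_1$-invariant. Hence (N1) is equivalent to
\[
\rank\,[D_1,\ C_1D_1,\ \dots,\ C_1^{n-1}D_1]=n.
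\]
The drift coefficients may be arbitrary bounded measurable functions.

(b) Let $\pi$ be a finite measure on a bounded interval, with at least $m+n-1$ points in its support. Let $G(e)$ have entries $e^{k+l-2}$, where $1\leqslant k\leqslant n$ and $1\leqslant l\leqslant m$. For $z,u\neq0$, the function $e\mapsto\la z,G(e)u\ra$ is a product of two nonzero polynomials and has degree at most $m+n-2$. It is therefore nonzero in $L^2(\pi)$, and (N3) follows by compactness. This is the classical example of a nonsingular bilinear map; see Hopf \cite{Hopf1941}.
\end{myexa}

The next proposition concerns arbitrary admissible controls, optimal or not.

\begin{mypro}\label{rank}
Let $M$ be the moment matrix of a family $(\XX,\UU)$ on $[t,T]$.

(i) Under (N1) or (N3), the function $s\mapsto\rank M(s)$ is nondecreasing.

(ii) Under (N2), if $M(t)\neq0$, then $M(s)>0$ for every $s\in(t,T]$.
\end{mypro}

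\begin{proof}
Suppose that an adapted process satisfies $dY=\alpha\,ds+\sum_j\nu_jd\beta_j$ on $[r,s_0]$, with square integrable data, and that $Y(s_0)=0$. Then $Y(r)+\sum_j\int_r^{s_0}\nu_jd\beta_j=-\int_r^{s_0}\alpha\,ds$. Taking second moments gives
\begin{equation}\label{back}
\E|Y(r)|^2+\E\int_r^{s_0}\sum_j|\nu_j|^2ds\leqslant(s_0-r)\,\E\int_r^{s_0}|\alpha|^2ds.
\end{equation}
In Steps 1 and 2, fix $s_0\in(t,T]$ such that $\cK:=\Ran M(s_0)\neq\R^n$. Let $Z_0$ be a matrix with orthonormal rows and kernel $\cK$. Then $Z_0\XX(s_0)=0$ a.s.

{\it Step 1. Under (\ref{holder}), $\cK$ is noise-invariant at $s_0$.} Apply (\ref{back}) to $Y=Z_0\XX$. As $r\uparrow s_0$,
\[
\E\int_r^{s_0}\sum_j|Z_0(C_j(s)\XX+D_j(s)\UU)|^2ds\leqslant K(s_0-r)\,\E\int_r^{s_0}(|\XX|^2+|\UU|^2)ds=o(s_0-r).
\]
By (\ref{holder}), the same bound holds with $C_j(s_0),D_j(s_0)$ in place of $C_j(s),D_j(s)$. Define $\Lambda\geqslant0$ by
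\begin{equation}\label{dist}
\la\Lambda x,x\ra:=\min_{u\in\R^m}\sum_j|Z_0(C_j(s_0)x+D_j(s_0)u)|^2.
\end{equation}
The right side is the squared distance from a linear image of $x$ to a finite-dimensional subspace of a Hilbert space. So the minimum is attained and is a quadratic form in $x$. It follows that $\int_r^{s_0}\tr(\Lambda M(s))ds=o(s_0-r)$. By continuity, $\tr(\Lambda M(s_0))=0$. Thus $\Lambda$ vanishes on $\cK$, as claimed.

{\it Step 2. Under (N1) or (N3), $\rank M(r)\leqslant\rank M(s_0)$ for all $r<s_0$ close to $s_0$.} For $Z$ of the same size as $Z_0$, put
\[
\Gamma(s,Z):=\sum_jD_j(s)^\top Z^\top ZD_j(s)\in\mathbb S^m.
\]
Under (N1), Step 1 gives $\Gamma(s_0,Z_0)>0$, and $\Gamma$ is continuous. Under (N3), $\Gamma(s,Z)\geqslant\delta|Z|^2I$ for a.e. $s$. In both cases $\Gamma(s,Z)^{-1}$ is uniformly bounded for $Z$ near $Z_0$ and a.e. $s$ near $s_0$. In this region, the right side of
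\begin{equation}\label{Z}
\dot Z=-ZA+ZB\,\Gamma(s,Z)^{-1}\sum_jD_j^\top Z^\top ZC_j
\end{equation}
is bounded, measurable in $s$ and uniformly Lipschitz in $Z$. Hence (\ref{Z}) has a solution with $Z(s_0)=Z_0$ on a left neighborhood of $s_0$. After shrinking the neighborhood, $Z$ has full row rank there.

Put $Y=Z\XX$ and $\nu_j=Z(C_j\XX+D_j\UU)$. Then $\Gamma\UU=\sum_jD_j^\top Z^\top(\nu_j-ZC_j\XX)$. Substituting this into the drift $\dot Z\XX+ZA\XX+ZB\UU$ and using (\ref{Z}), we get
\begin{equation}\label{Y}
dY=ZB\,\Gamma^{-1}\sum_jD_j^\top Z^\top\nu_j\,ds+\sum_j\nu_jd\beta_j.
\end{equation}
The drift $\alpha$ of $Y$ now satisfies $|\alpha|^2\leqslant K\sum_j|\nu_j|^2$, and $Y(s_0)=0$. When $K(s_0-r)\leqslant1$, inequality (\ref{back}) forces $Y(r)=0$. Thus $Z(r)M(r)=0$, and $\rank M(r)\leqslant\dim\cK$.

{\it Step 3. Proof of (i).} Suppose that $s_1<s_2$ and $\rank M(s_1)>\rank M(s_2)$. The set of $s\in[s_1,s_2]$ with $\rank M(s)\leqslant\rank M(s_2)$ is closed. Its smallest element $s_0$ is larger than $s_1$, and $M(s_0)$ is singular. This contradicts Step 2.

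{\it Step 4. Proof of (ii).} Suppose that $M(s_1)$ is singular for some $s_1>t$. By (i), the rank of $M$ is constant on some nonempty open interval $\mathcal I\subseteq(t,s_1)$, with a value between $1$ and $n-1$. On $\mathcal I$, the subspace $\Ran M(s)$ therefore depends continuously on $s$. It is noise-invariant by Step 1. There are only finitely many such subspaces, so it equals a fixed subspace $\cK$.

With $Z_0$ as above, the c\`adl\`ag process $Z_0\XX$ vanishes on $\mathcal I$. Its drift and its martingale part then vanish separately:
\[
Z_0(A\XX+B\UU)=0,\qquad Z_0(C_j\XX+D_j\UU)=0\ \text{ for all }j,\qquad\text{a.e. on }\mathcal I,\text{ a.s.}
\]
Add $|Z_0(Ax+Bu)|^2$ to the sum minimized in (\ref{dist}), and call the resulting matrix $\Lambda'$. Then $\tr(\Lambda'M(s))=0$ for a.e. $s\in\mathcal I$, so $\Lambda'$ vanishes on $\cK$. Hence $\cK$ is fully invariant, contrary to (N2).
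\end{proof}

\begin{mythm}\label{few}
Let (H1)--(H2) hold and let $t\in[0,T)$.

(a) Assume (N1) or (N3). Then statements (i)--(iii) of Theorem \ref{moment} are equivalent to the existence of optimal controls at time $t$ for some $n+1$ affinely independent points of $\R^n$.

(b) Assume (N2), and suppose that optimal controls exist at time $t$ for two distinct elements of $\mathcal X_t$. Then, for every $r\in(t,T)$, the problem is closed-loop solvable on $[r,T]$. In particular, the RIDE has a regular solution on $[r,T]$, and (\ref{range}) holds there.
\end{mythm}

\begin{proof}
(a) The family formed by the differences of the $n+1$ optimal pairs has $M(t)>0$. By Proposition \ref{rank}(i), it satisfies statement (iii) of Theorem \ref{moment}. Conversely, an optimal strategy produces an optimal control at every initial state.

(b) The difference of the two optimal pairs is a family with one column and $M(t)\neq0$. By Proposition \ref{rank}(ii), $M>0$ on $[r,T]$. By Proposition \ref{basic}(iii), both pairs remain optimal on $[r,T]$. Apply Theorem \ref{moment} on $[r,T]$ with $k=1$.
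\end{proof}

Part (a) shows in particular that, under (N1) or (N3), a nonlinear, random or path-dependent optimal feedback with admissible outcomes can exist only if an affine one with a deterministic gain does. Part (b) yields a dichotomy under (N2). Let $t^*$ be the infimum of those $t$ for which the problem is closed-loop solvable on $[t,T]$, with $t^*=T$ if there are none. Statement (ii) of Theorem \ref{moment} passes from $[t,T]$ to $[r,T]$ for $r>t$. So at each time $t\in(t^*,T)$ every initial state has an optimal control, while at each time $t<t^*$ at most one initial state has one.

Under (N3), the RIDE can be solved even if no optimal control is known to exist.

\begin{mythm}\label{convex}
Let (H1)--(H2) and (N3) hold, and let $t\in[0,T)$.

(a) The problem is convex on $[t,T]$ if and only if the RIDE has a solution on $(t,T]$.

(b) $V^0(t,x)>-\infty$ for all $x\in\R^n$ if and only if the RIDE has a solution on $[t,T]$.

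In either case there is a largest solution $P$ on the interval concerned, and $V^0(s,x)=\la P(s)x,x\ra$ for all $x\in\R^n$ and all $s<T$ in that interval.
\end{mythm}

\begin{proof}
We start with necessity. If $V^0(t,0)>-\infty$, scaling the control shows that the problem is convex. So we may assume convexity on $[t,T]$ in both cases.

{\it Step 1. Regularization.} For $\varepsilon\in(0,1]$, the functional $J^0(t,x;u)+\varepsilon\|u\|^2$ is continuous and uniformly convex in $u$. It therefore has a minimizer for every $x$. By Theorem \ref{few}(a), the RIDE with $R+\varepsilon I$ in place of $R$ has a regular solution $P_\varepsilon$ on $[t,T]$. The equality case of (\ref{lower}) gives
\[
\E\la P_\varepsilon(r)x,x\ra=\inf_{u\in\cU[r,T]}\big[J^0(r,x;u)+\varepsilon\|u\|^2\big],\qquad x\in\mathcal X_r.
\]
Hence $\la P_\varepsilon(r)x,x\ra$ decreases to $V^0(r,x)$ as $\varepsilon\downarrow0$, for $x\in\R^n$ and $r\in[t,T)$.

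{\it Step 2. $V^0(r,\cdot)$ is finite on $\R^n$ for every $r\in(t,T)$.} Start the homogeneous system from $(t,0)$. Up to time $r$, use the control $a\mathbf 1_{[r-\tau,r]}$, where $|a|=1$ and $0<\tau<r-t$. Then $\E|X(s)|^2\leqslant K\tau$ for $s\leqslant r$, and so
\[
\E\Big|X(r)-\sum_j\int_{r-\tau}^rD_ja\,d\beta_j\Big|^2\leqslant K\tau^2.
\]
By (N3), $(\E\la z,X(r)\ra^2)^{1/2}\geqslant(\sqrt{\delta\tau}-K\tau)|z|$ for all $z$. Fix $\tau$ so small that $M(r):=\E[X(r)X(r)^\top]>0$. After time $r$, continue with the optimal control of the regularized problem. Convexity gives
\[
0\leqslant\E\int_{r-\tau}^r\ell(s,X,a)ds+\varepsilon\tau+\tr\big(P_\varepsilon(r)M(r)\big).
\]
Thus $\tr\big((P_1(r)-P_\varepsilon(r))M(r)\big)$ is bounded above uniformly in $\varepsilon$. Since $P_1(r)-P_\varepsilon(r)\geqslant0$ and $M(r)>0$, the matrices $P_\varepsilon(r)$ are bounded.

{\it Step 3. Convergence of the derivatives.} Let $\Delta\geqslant0$. Applying (N3) to the eigenvectors of $\Delta$ gives $\sum_j\la\Delta D_ju,D_ju\ra\geqslant\delta(\tr\Delta)|u|^2$. Also $\la\Delta(y+y'),y+y'\ra\geqslant\frac12\la\Delta y',y'\ra-\la\Delta y,y\ra$. Hence, for a.e. $s$ and all $P,\Delta,x,u$,
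\[
h(s,P+\Delta;x,u)-h(s,P;x,u)\geqslant(\tr\Delta)\Big(\frac\delta2|u|^2-K|x||u|-K|x|^2\Big)\geqslant-\kappa(\tr\Delta)|x|^2,
\]
where $\kappa>0$ depends only on the system. Put $h_\varepsilon(s,P;x):=\inf_u[h(s,P;x,u)+\varepsilon|u|^2]\in[-\infty,\infty)$. It follows that
\begin{equation}\label{onesided}
h_\varepsilon(s,P+\Delta;x)\geqslant h_{\varepsilon'}(s,P;x)-\kappa(\tr\Delta)|x|^2,\qquad0\leqslant\varepsilon'\leqslant\varepsilon,\quad\Delta\geqslant0.
\end{equation}
For $0<\varepsilon'<\varepsilon$, take $P=P_{\varepsilon'}(s)$ and $\Delta=P_\varepsilon(s)-P_{\varepsilon'}(s)$. By (\ref{bellman}) for the two regularized equations,
\[
\Xi:=\kappa(\tr\Delta)I-\dot\Delta\geqslant0\qquad\text{a.e.}
\]
Gronwall's inequality gives $\tr\Delta(s)\leqslant e^{n\kappa T}\tr\Delta(r)$ for $t\leqslant r\leqslant s\leqslant T$. Moreover $|\Xi|\leqslant\tr\Xi$, and $\Delta(T)=0$ yields $\int_r^T\tr\Xi\,ds=n\kappa\int_r^T\tr\Delta\,ds+\tr\Delta(r)$. Therefore
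\begin{equation}\label{W11}
\sup_{[r,T]}|P_\varepsilon-P_{\varepsilon'}|+\int_r^T|\dot P_\varepsilon-\dot P_{\varepsilon'}|ds\leqslant K\tr\big(P_\varepsilon(r)-P_{\varepsilon'}(r)\big),
\end{equation}
with $K$ independent of $\varepsilon$ and $\varepsilon'$.

{\it Step 4. Passage to the limit.} Let $r\in[t,T)$ be such that $V^0(r,\cdot)$ is finite on $\R^n$. This holds for all $r>t$ by Step 2, and also for $r=t$ in case (b). Then $P_\varepsilon(r)$ converges. By (\ref{W11}), $P_\varepsilon$ converges uniformly and in $W^{1,1}(r,T)$ to an absolutely continuous function $P$. We have $P\leqslant P_\varepsilon$ and $P(T)=H$, and $P$ represents $V^0$ by Step 1.

Along a sequence $\varepsilon\downarrow0$, we have $\dot P_\varepsilon(s)\to\dot P(s)$ for a.e. $s$. Fix such an $s$ at which (\ref{onesided}) and the regularized equations hold. For all $x$ and $u$,
\[
\la\dot Px,x\ra+h(s,P;x,u)=\lim\big[\la\dot P_\varepsilon x,x\ra+h(s,P_\varepsilon;x,u)+\varepsilon|u|^2\big]\geqslant0.
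\]
On the other hand, (\ref{onesided}) with $\varepsilon'=0$ gives
\[
0=\la\dot P_\varepsilon x,x\ra+h_\varepsilon(s,P_\varepsilon;x)\geqslant\la\dot P_\varepsilon x,x\ra+h_0(s,P;x)-\kappa\tr(P_\varepsilon-P)|x|^2.
\]
In the limit, the two inequalities give (\ref{bellman}). So $P$ solves the RIDE on $[r,T]$. Since $P$ represents $V^0$, the solutions obtained for different $r$ agree. By (\ref{lower}), $P$ is the largest solution.

It remains to prove sufficiency. In (b) it is immediate from (\ref{lower}). In (a), inequality (\ref{lower}) gives $J^0(t,0;u\mathbf 1_{[r,T]})\geqslant0$ for all $r>t$ and $u\in\cU[t,T]$. Letting $r\downarrow t$ proves convexity.
\end{proof}

We now determine how common these phenomena are. Let $\fS$ be the Hilbert space of time-invariant systems, with squared norm
\[
|A|^2+|B|^2+\sum_{i=1}^{d_0}(|C^i|^2+|D^i|^2)+\int_{\mathbf E}(|F|^2+|G|^2)\pi(de)=|A|^2+|B|^2+\sum_j(|C_j|^2+|D_j|^2).
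\]
Fix $t\in[0,T)$. For $i=1,2,3$, we say that a system has property (P$i$) if the implication in the corresponding row of the table holds for {\it all} weights and nonhomogeneous terms allowed by (H1)--(H2). The weights may depend on time.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|p{5.1cm}|p{4.4cm}|c|}
\hline
&Hypothesis&Conclusion&Threshold $d_i$\\
\hline
(P1)&optimal controls at time $t$ for $n+1$ affinely independent points of $\R^n$&closed-loop solvability on $[t,T]$&$m$\\
\hline
(P2)&optimal controls at time $t$ for two distinct initial states&closed-loop solvability on $[r,T]$ for all $r\in(t,T)$&$m+\min\{1,n-1\}$\\
\hline
(P3)&convexity on $[t,T]$&the RIDE has a solution on $(t,T]$&$m+n-1$\\
\hline
\end{tabular}
\end{center}

Our main theorem states that the last column gives the exact amount of noise needed for each property to be generic.

\begin{mythm}\label{main}
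Let $i\in\{1,2,3\}$ and $t\in[0,T)$.

(a) If $d\geqslant d_i$, including the case $d=\infty$, there is an open dense subset of $\fS$ on which (N$i$), and hence (P$i$), holds.

(b) If $d<d_i$, there is a nonempty open subset of $\fS$ on which (P$i$) fails. For $i=1,2$, this subset can be taken dense.
\end{mythm}

\begin{proof}
Theorems \ref{few} and \ref{convex} show that (N$i$) implies (P$i$). Steps 1 and 2 prove (a), and Steps 3--5 prove (b).

{\it Step 1. The case $d_i\leqslant d<\infty$.} We use the following consequence of the dimension theory of semialgebraic sets and of Hardt's triviality theorem \cite[Section 2.8 and Theorem 9.3.2]{BCR1998}. Let $\mathcal G$ and $\mathcal W\subseteq\mathcal G\times\fS$ be semialgebraic. Suppose that the section of $\mathcal W$ over each point of $\mathcal G$ has codimension at least $c$ in $\fS$. Then $\dim\mathcal W\leqslant\dim\fS+\dim\mathcal G-c$. Consequently, for all systems outside a nowhere dense set, the section of $\mathcal W$ over the system is empty if $c>\dim\mathcal G$, and finite if $c=\dim\mathcal G$. We also recall that the $p\times p'$ matrices of rank at most $\varrho\leqslant\min\{p,p'\}$ form an algebraic set of codimension $(p-\varrho)(p'-\varrho)$.

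For $1\leqslant k\leqslant n$, let $\mathcal G_k$ be the set of subspaces of $\R^n$ of codimension $k$. Identified with a set of orthogonal projections, it is semialgebraic of dimension $k(n-k)$. For $\cK\in\mathcal G_k$, a system determines the linear map
\[
\mathcal T_{\cK}:\cK\times\R^m\to(\R^n/\cK)^d,\qquad(x,u)\mapsto(C_jx+D_ju\bmod\cK)_{j\leqslant d}.
\]
For fixed $\cK$, this assignment is a linear surjection of $\fS$ onto the $kd\times(n-k+m)$ matrices. The subspace $\cK$ is noise-invariant exactly when $\mathcal T_{\cK}$ has the same range as its restriction to $\{0\}\times\R^m$.

Let $d\geqslant m$. If (N1) fails at $\cK$, that restriction is not injective, so $\rank\mathcal T_{\cK}\leqslant m-1$. Since $kd-m+1\geqslant k$, this rank condition has codimension
\[
(kd-m+1)(n-k+1)\geqslant k(n-k+1)>\dim\mathcal G_k.
\]
Taking the union over $k$, we see that (N1) holds outside a nowhere dense set.

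If $n=1$, then (N2) coincides with (N1) on $\fS$. Let $n\geqslant2$, $d\geqslant m+1$ and $1\leqslant k\leqslant n-1$, so that $kd-m\geqslant k$. Noise-invariance implies $\rank\mathcal T_{\cK}\leqslant m$. This condition has codimension
\[
(kd-m)(n-k)\geqslant\dim\mathcal G_k.
\]
So, outside a nowhere dense set, there are finitely many noise-invariant subspaces. Full invariance is the same condition with $(A,B)$ counted as one more channel. The corresponding codimension is $(k(d+1)-m)(n-k)>\dim\mathcal G_k$. Hence (N2) holds outside a nowhere dense set.

Let $d\geqslant m+n-1$. By compactness, (N3) fails only if there are unit vectors $z,u$ with $\la z,D_ju\ra=0$ for all $j$. For fixed $(z,u)$, these are $d$ independent linear conditions on the system. The product of the two unit spheres has dimension $m+n-2<d$. Hence (N3) holds outside a nowhere dense set.

In each case, the complement of the closure of the exceptional set is open and dense.

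{\it Step 2. The case $d=\infty$.} Truncate a system by keeping $A$, $B$ and the first $m+n$ channels. A subspace that is noise-invariant, or fully invariant, for the whole system has the same property for the truncation. It follows from the definitions that, if the truncation satisfies (N$i$), so does the whole system. Truncation is an orthogonal projection, so it is a continuous open map onto its range. The preimage of the open dense set of Step 1 is therefore open and dense in $\fS$.

{\it Step 3. (P1) and (P2) fail if $d<m$.} We extend the mechanism of the counterexample in \cite{SLY2016}. Since $d+1\leqslant m$, the map
\[
u\mapsto\big(\la\ee_1,Bu\ra,\la\ee_1,D_1u\ra,\dots,\la\ee_1,D_du\ra\big)
\]
is onto $\R^{d+1}$ for an open dense set of systems. For such a system, take $J^0=\E\la\ee_1,X(T)\ra^2$. Given $r\in[t,T)$ and $x\in\R^n$, surjectivity provides a control $u=\Theta X+v$, with $\Theta$ and $v$ constant, for which
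\[
d\la\ee_1,X\ra=-\frac{\la\ee_1,x\ra}{T-r}\,ds.
\]
This control has cost zero, so it is optimal at $(r,x)$. A closed-loop optimal strategy on $[r,T]$ would have to give $\ee_1^\top X^x(T)=0$ for all $x\in\R^n$. Lemma \ref{flow}(ii) excludes this for every $r$.

{\it Step 4. (P2) fails if $d=m$ and $n\geqslant2$.} For a row vector $Z$, let $\mathbb D(Z)$ be the $m\times m$ matrix with rows $ZD_j$. Then $\Gamma=\mathbb D(Z)^\top\mathbb D(Z)$. The systems for which $\mathbb D(\ee_1^\top)$ is invertible form an open dense set. For such a system, solve (\ref{Z}) forward from $Z(t)=\ee_1^\top$. Choose $t_1\in(t,T)$ so that the solution exists and $\mathbb D(Z)$ is invertible on $[t,t_1]$. In particular, $Z$ does not vanish there.

For the homogeneous system, put $y=ZX$ and $\nu_j=Z(C_jX+D_ju)$ on $[t,t_1]$. Passing from $u$ to $\nu=(\nu_1,\dots,\nu_m)$ is an invertible feedback transformation with bounded coefficients. We may therefore regard $\nu$ as the control. The computation leading to (\ref{Y}) gives
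\[
dy=\la\vartheta,\nu\ra ds+\sum_j\nu_jd\beta_j,
\]
with $\vartheta$ bounded and deterministic. Let $\mu(s)=\sqrt{2(t_1-s)}$, and take the cost
\begin{equation}\label{sharpcost}
J^0(r,x;u)=\E\int_r^T\mathbf 1_{[t,t_1)}(s)\,(\mu\nu_1-y)^2ds.
\end{equation}
Its weights are bounded. If $Z(t)x=0$, the control $\nu=0$ gives $y=0$ and has cost zero. Thus optimal controls exist at time $t$ on a whole hyperplane, and in particular at $0$ and $\ee_2$.

Now let $r\in[t,t_1)$ and $x\in\R^n$. For small $\tau>0$, use $\nu=(y/\mu,0,\dots,0)$ up to time $t_1-\tau$, and $\nu=0$ from then until $t_1$. We get
\[
\E y(t_1-\tau)^2=y(r)^2\exp\int_r^{t_1-\tau}\Big(\frac{2\vartheta_1}{\mu}+\frac1{\mu^2}\Big)ds\leqslant K\tau^{-1/2}.
\]
The cost equals $\tau\E y(t_1-\tau)^2\leqslant K\tau^{1/2}$. Hence $V^0(r,x)=0$. A closed-loop optimal strategy $(\bar\Theta,\bar v)$ on $[r,T]$ would therefore give $\mu\nu_1=y$ a.e. on $(r,t_1)$, for all $x\in\R^n$. By Lemma \ref{flow}(ii),
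\[
Z(C_1+D_1\bar\Theta)=Z/\mu\qquad\text{a.e. on }(r,t_1).
\]
The left side is square integrable and the right side is not. So the problem is not closed-loop solvable on $[r,T]$, and (P2) fails.

{\it Step 5. (P3) fails if $d\leqslant m+n-2$.} Consider a reference system in which $B=\ee_1\ee_1^\top$ and $D_1,\dots,D_d$ are distinct members of the list of $n\times m$ matrices
\[
\ee_k\ee_1^\top\quad(2\leqslant k\leqslant n),\qquad\ee_1\ee_l^\top\quad(2\leqslant l\leqslant m).
\]
The map $(z,a)\mapsto(\la z,D_ja\ra)_{j\leqslant d}$ vanishes at $(\ee_1,\ee_1)$, and its differential there is onto $\R^d$. By the implicit function theorem, every system in a neighborhood of the reference system admits $z\in\R^n$ and $a\in\R^m$ with
\begin{equation}\label{zero}
\la z,D_ja\ra=0\ \text{ for all }j,\qquad\la z,Ba\ra\neq0.
\end{equation}
For such a system, take $H=zz^\top$ and $\ell=0$. The cost is nonnegative, so the problem is convex.

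Suppose that the RIDE has a solution $P$ on some $[r,T]$ with $r<T$. By (\ref{lower}), $P$ is bounded above by the cost matrix of the zero control. That matrix is the Lipschitz solution of (\ref{lyap}) with $\Theta=0$. Hence $P(s)\leqslant zz^\top+K(T-s)I$. From (\ref{zero}) we obtain
\[
\la\cR(P(s))a,a\ra\leqslant K(T-s),\qquad\lim_{s\uparrow T}\la\cL(P(s))z,a\ra=|z|^2\la z,Ba\ra\neq0.
\]
In (\ref{bellman}), take $x=z$ and restrict the infimum to multiples of $a$. This gives
\[
\la\dot P(s)z,z\ra\geqslant\frac{\la\cL(P(s))z,a\ra^2}{K(T-s)}-K\qquad\text{for a.e. }s\in(r,T).
\]
The integral of the right side diverges at $T$, which contradicts the absolute continuity of $P$. Hence (P3) fails on the whole neighborhood.
\end{proof}

The proof also shows that three features of the results cannot be improved. First, for $d=m$, the number $n+1$ in (P1) cannot be lowered to $n$: the hyperplane in Step 4 contains $n$ affinely independent points. Second, the solution in Theorem \ref{convex} need not be regular. Indeed, for $n=m=d=1$ and $D_1\neq0$, condition (N3) holds, while the nonnegative cost (\ref{sharpcost}) admits no optimal strategy on $[r,T]$ for $r\in[t,t_1)$. Third, for fixed constant noise coefficients, (N3) is necessary for (P3) to hold for every drift. If (N3) fails, one can choose $z$, $a$ and $B$ satisfying (\ref{zero}), and the second half of Step 5 applies.

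\section{Concluding remarks}

On a finite horizon, the gap between open-loop and closed-loop solvability is caused by a loss of rank in the second moment of the state. For time-invariant systems, a cost exhibiting the gap generically exists when there are more controls than noise channels, and generically does not exist otherwise. In the latter case, the RIDE and the BSDEP of \cite{LS2022} characterize open-loop solvability at all initial states as well. With more channels, two optimal trajectories, and eventually convexity alone, are generically enough to produce a solution of the RIDE after the initial time (Theorem \ref{main}).

Two questions remain open. Proposition \ref{exact} describes all systems with property (P1), but conditions (N1) and (N3) are only sufficient, and we do not know an exact algebraic test for collapsibility. In addition, the gain (\ref{regress}) is built from unconditional moments, so our proofs require deterministic coefficients and weights. We do not know what replaces the three thresholds for random coefficients or for differential games.

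\end{document}
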